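# A short proof of false discovery rate control by the target-decoy search strategy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Motivation:** The concatenated target-decoy search (TDS) controls the false discovery rate (FDR) once one is added to the decoy count. The standard proofs first replace the false discovery proportion by an auxiliary ratio. They then bound the mean of that ratio by exchangeability, by optional stopping, or by comparing a family of leave-one-out thresholds.

**Result:** We compute the FDR directly. It equals the mean of a second FDR estimate, which has the added one in its denominator, at the last rank where that estimate does not exceed the control level. The control theorem follows at once. The proof changes a single label and needs no lemma. It gives the strict inequality and covers every decoy-to-target ratio, tied scores and a random number of identifications.

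## 1 INTRODUCTION

In a concatenated TDS, spectra are matched against real (target) and artificial (decoy) sequences together. The decoy matches indicate how many of the target matches are wrong (Elias and Gygi, 2007). The aim is to cut the ranked list so that the FDR, the expected fraction of incorrect identifications among the retained targets, stays below a chosen level (Benjamini and Hochberg, 1995).

The main result of He, et al. (2015), their Theorem 2, states that this is achieved when the FDR estimate uses the number of decoys plus one. Barber and Candès (2015) obtained the same rule independently for the knockoff filter. The added one cannot in general be reduced (He, et al., 2015; Rajchert and Keich, 2023).

There are three standard proofs. Each reduces the theorem to a bound on $E[V/(D+1)]$, where $V$ and $D$ count the incorrect targets and the decoys that pass the threshold.

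1. He, et al. (2015) compare this ratio with the number of incorrect targets ranked above the first decoy. They use an exchangeability lemma, three cases for the threshold and a truncated geometric sum.
2. Barber and Candès (2015) show that the ratio is a backward supermartingale, apply optional stopping and evaluate a binomial expectation. The recent exposition of Hemerik (2026) follows this route.
3. Barber, et al. (2020) give a leave-one-out proof, which is the simplest earlier proof we know and the closest to ours. They attach a threshold to each hypothesis by resetting its label, and exchange the two values of that label in expectation. A lemma showing that the relevant thresholds coincide then lets them bound the resulting sum.

Deng and Fu (2026) also report three proofs in their supplementary material. We have not seen that material, so our comparison does not extend to it.

In this work we keep the exchange of a single label, an idea taken from Barber, et al. (2020), and apply it to the false discovery proportion (FDP) itself. The exchange turns the corrected FDR estimate into another explicit estimate, which is the same whichever label was exchanged. As a result, the auxiliary ratio, the family of thresholds and the lemma comparing them are no longer needed, and we obtain an exact formula for the FDR.

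## 2 THEORETICAL ANALYSIS

### 2.1 FDR of a ranked list of identifications

Rank $n$ identifications from best to worst. Following He, et al. (2015), give the $i$-th one the label $X_i=0$ if it is correct, $X_i=1$ if it is an incorrect target, and $X_i=-1$ if it is a decoy. For $0\le k\le n$, the numbers of targets, incorrect targets and decoys among the first $k$ are

$$T_k=\#\{i\le k: X_i\ne-1\},\quad V_k=\#\{i\le k: X_i=1\},\quad D_k=\#\{i\le k: X_i=-1\}.$$

Cutting the list after rank $k$ gives the FDP $V_k/(T_k\vee1)$, where $\vee$ denotes the maximum. We regard all these quantities as functions of the sequence $X=(X_1,\dots,X_n)$.

Fix $r>0$, the decoy-to-target ratio.

*Basic assumption. Given the set of nonzero positions of $X$, the labels at those positions are independent. Each equals $1$ with probability $1/(1+r)$ and $-1$ with probability $r/(1+r)$.*

This holds in particular when the $X_i$ are independent with $P(X_i=-1)=rP(X_i=1)$, which is the hypothesis of the formal Theorem 2 of He, et al. (2015). It also allows the dependence admitted in their remarks on that theorem. The case $r=1$ corresponds to their Equal Chance and Independence Assumptions.

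If a sequence $y$ is obtained from a sequence $x$ by changing one entry from $1$ to $-1$, their probabilities differ in a single factor, and

$$P(X=y)=r\,P(X=x). \tag{1}$$

### 2.2 FDR estimation

We use two estimates of the FDR at rank $k$:

$$F_k=\frac{D_k+1}{r\,(T_k\vee1)},\qquad G_k=\frac{D_k}{r\,(T_k+1)}. \tag{2}$$

For a control level $\alpha>0$, their cutoffs are

$$K=\max\{k: F_k\le\alpha\},\qquad L=\max\{k: G_k\le\alpha\}, \tag{3}$$

where $k$ runs over $0,\dots,n$ and $K=0$ if no rank qualifies. Since $G_0=0$, the cutoff $L$ always exists and $G_L\le\alpha$.

The TDS filtering criterion retains the targets among the first $K$ identifications. The cutoff $L$ is used only in the analysis.

### 2.3 FDR control

*Theorem 1 (FDR Control Theorem, exact form). Under the basic assumption, for every $\alpha>0$,*

$$E\left(\frac{V_K}{T_K\vee1}\right)=E(G_L)<\alpha. \tag{4}$$

Proof. Write $V_K/(T_K\vee1)=\sum_{i=1}^n a_i$ and $rG_L=\sum_{i=1}^n b_i$, where

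$$a_i=\frac{\mathbb 1(X_i=1,\ i\le K)}{T_K\vee1},\qquad b_i=\frac{\mathbb 1(X_i=-1,\ i\le L)}{T_L+1}.$$

Fix $i$. Pair each sequence $x$ having $x_i=1$ with the sequence $y$ obtained by changing that entry to $-1$. For every $k\ge i$ we have $D_k(y)=D_k(x)+1$ and $T_k(y)+1=T_k(x)\ge1$, so

$$F_k(x)=G_k(y)\qquad\text{for all }k\ge i. \tag{5}$$

Hence $K(x)\ge i$ if and only if $L(y)\ge i$. In that case $K(x)=L(y)$, and the denominators of $a_i(x)$ and $b_i(y)$ agree. Thus $a_i(x)=b_i(y)$ for every pair.

Every sequence on which $a_i$ is nonzero occurs exactly once as an $x$, and every sequence on which $b_i$ is nonzero occurs exactly once as a $y$. Eq. (1) therefore gives $E(b_i)=rE(a_i)$. Summing over $i$ proves the equality in Eq. (4).

Finally, $G_L\le\alpha$ always. With probability at least $(1+r)^{-n}$ there is no decoy, and then $G_L=0$. Hence $E(G_L)<\alpha$. ■

*Remark (score thresholds).* He, et al. (2015) also state the criterion as a threshold on the scores $S_1\ge\dots\ge S_n$. The scores and $n$ may be random, and the basic assumption holds conditionally on them. Condition on both. A score threshold can cut the list only at $0$, at $n$, or at a rank $k$ with $S_k>S_{k+1}$, so take both maxima in Eq. (3) over these ranks. Eq. (5) holds rank by rank, and the proof is unchanged. The conditional FDR is therefore strictly below $\alpha$, and so is its mean. Dividing by $T_k$ instead of $T_k\vee1$ in $F_k$ retains the same targets, because it affects only ranks that precede the first target.

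## 3 NUMERICAL VALIDATION

The proof does not rely on computation, but Eq. (4) is easy to check by hand. Take $r=1$, $\alpha=1/2$ and three identifications, of which only the first is correct. There are four equally likely label sequences (Table 1).

**Table 1.** The two sides of Eq. (4) in a small example.

| $X$ | $K$ | FDP | $L$ | $G_L$ |
|---|---|---|---|---|
| $(0,1,1)$ | 3 | 2/3 | 3 | 0 |
| $(0,1,-1)$ | 2 | 1/2 | 3 | 1/3 |
| $(0,-1,1)$ | 0 | 0 | 3 | 1/3 |
| $(0,-1,-1)$ | 0 | 0 | 2 | 1/2 |
| Mean | | 7/24 | | 7/24 |

The FDP in the first row exceeds $\alpha$. The pairing splits it into two shares of $1/3$, one for each incorrect target, and sends them to the second and third rows. The FDP of the second row is sent to the fourth. The total is unchanged, and no row now carries more than $\alpha$.

## 4 DISCUSSION

Eq. (5) explains the added one: it stands for the incorrect target under consideration, counted as the decoy it might have been. Once that label is changed, the added one becomes an actual decoy, and the lost target reappears as the one in the denominator of $G_k$.

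Arguments that alter one observation at a time are well established in multiple testing. They have been used for the Benjamini–Hochberg procedure (Ferreira and Zwinderman, 2006) and for conformal $p$-values, where an added one likewise represents the test point (Marandon, et al., 2024). Soloff (2026) exchanges a single label to control the boundary FDR of a different knockoff procedure. What we add is the cutoff $L$ and the identity in Eq. (4), which we have not met in earlier work.

The leave-one-out proof is known to need only a one-sided bound on the conditional odds of each label (Barber, et al., 2020; Zhang, 2026). The present proof works under such a bound as well (Supplementary information, section 1). The relation between the two proofs is described in Supplementary information, section 2.

---

## *Supplementary Information*

The proof of Theorem 1 does not use the material below.

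## Section 1 | FDR control under a one-sided assumption

### ➢ Formalization

In the knockoff setting, a true signal can lose its competition and be counted as a decoy. Give such an item the label $-2$. Let $D_k$ count all negative labels among the first $k$, and put $T_k=k-D_k$. Define $V_k$, $F_k$, $G_k$, $K$ and $L$ as before.

*Proposition 1. Suppose that $P(X=y)\ge rP(X=x)$ whenever $y$ is obtained from $x$ by changing one entry from $1$ to $-1$. Then*

$$E\left(\frac{V_K}{T_K\vee1}\right)\le E(G_L)\le\alpha.$$

### ➢ Proof of Proposition 1

Define $a_i$ and $b_i$ as in the proof of Theorem 1. Eq. (5) still holds, so $a_i(x)=b_i(y)$ for every pair. These quantities are nonnegative, and the hypothesis gives $rE(a_i)\le E(b_i)$. Sum over $i$ and use $\sum_i b_i\le rG_L\le r\alpha$. ■

## Section 2 | Connection with the leave-one-out proof

For a decoy at rank $i$, let $K_i$ be the value of $K$ after $X_i$ is reset to $1$. In our notation, the lemma of Barber, et al. (2020) says that $K_i=K_j$ for any two decoys with $i,j\le K_i\vee K_j$.

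Eq. (5) identifies the common value. If, say, $K_i\ge K_j$, then $K_i\ge i$ gives $K_i=L$, and $L\ge j$ then gives $K_j=L$. The thresholds compared in that lemma are therefore all equal to the single cutoff $L$. Working with $L$ from the start removes the comparison, and the definition of $L$ supplies the bound by $\alpha$.
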